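# Semi-differentiability of the marginal mapping beyond uniform efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc, Soleimani-damaneh, and Zamani gave sufficient conditions for the marginal mapping of a finite-dimensional vector optimization problem to be semi-differentiable at a uniformly efficient point. We obtain conditions that are also necessary. Suppose that the domination property holds and that the profile of the feasible value mapping is semi-differentiable. We show that a weaker property, almost uniform efficiency, holds exactly when the marginal mapping is semi-differentiable and its derivative is the closure of the efficient set of the derivative of the profile. For smooth problems on a compact set, under a constraint qualification and at a properly efficient value, we then characterize semi-differentiability under all $C^1$ perturbations in terms of the unperturbed problem. For Pareto problems with inequality constraints in which each solution satisfies a kernel condition, has a unique multiplier ray, or has locally affine data, the characterization reduces to two conditions on Lagrange multipliers.

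**Key words.** marginal mapping, semi-derivative, uniform efficiency, Lagrange multipliers, parametric vector optimization

**AMS subject classifications.** 90C29, 90C31, 49J53

## 1. Introduction

A basic question in the sensitivity analysis of vector problems is whether minimization commutes with differentiation. Let $Y(u)$ be the set of feasible values at the parameter $u$, let $K$ be the ordering cone, and let $V(u)=\operatorname{Min}Y(u)$ be the marginal mapping. Tanino [16], Shi [15], and Kuk, Tanino, and Tanaka [9] compared the contingent derivatives of $V$, of $Y$, and of the profile $E=Y+K$. For the semi-derivative of Penot [12], Luc, Soleimani-damaneh, and Zamani [11, Theorem 10] proved that $V$ is semi-differentiable at $(\bar u,\bar y)$ with

$$DV(d)=\operatorname{Min}DY(d)\quad\text{for all }d. \tag{1}$$

They assume that $\bar y$ is uniformly efficient and that $Y$ is semi-differentiable and closed, has the domination property, and satisfies two cone conditions. To apply this to constrained problems they add a kernel condition, which forbids nonzero feasible directions along which the objective is stationary [11, Theorems 18 and 24]. Second-order versions along fixed rays are due to Bao, Khanh, and Tung [2] and Bao and Cao [1]. Both works rely on uniform efficiency, and [1] uses a kernel condition already at first order. These hypotheses are restrictive. Uniform efficiency involves all nearby problems and can fail for the union of a segment and a point. The kernel condition excludes nonisolated solutions.

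Our aim is to find out what is actually needed. For a given $Y$ with the domination property and a semi-differentiable profile, Theorem 6 shows that the gap between $DV$ and $\operatorname{Min}DE$ equals a modulus defined without derivatives. This yields an exact criterion that contains [11, Theorem 10]. For a smooth problem on a compact set, under a constraint qualification and at a properly efficient value, Theorem 11 characterizes semi-differentiability of $V$ under every $C^1$ perturbation. It assumes neither uniform efficiency nor the kernel condition. For three classes of Pareto problems with inequality constraints, one of which is given by the kernel condition, Theorem 17 turns this characterization into a multiplier test. All our results concern first-order derivatives.

Section 2 collects notation and known facts. Section 3 introduces almost uniform efficiency, and section 4 gives the criterion for a fixed mapping $Y$. Section 5 treats general constraints. Section 6 treats inequality constraints and unions of polyhedral sets.

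## 2. Preliminaries

Throughout, $K\subset\mathbb R^p$ is a closed, convex, and pointed cone with nonempty interior, and $y\leqq y'$ means $y'-y\in K$. The closed unit ball is $B$. Limits of sets are in the Painlevé–Kuratowski sense, and $T_C(x)$ and $N_C(x)$ are the contingent and limiting normal cones. A closed set is *regular* at a point if its contingent and Clarke tangent cones agree there.

A point $y\in A$ is *efficient* if $A\cap(y-K)=\{y\}$, and *weakly efficient* if $A\cap(y-\operatorname{int}K)=\emptyset$. These points form the sets $\operatorname{Min}A$ and $\operatorname{WMin}A$. We have $\operatorname{Min}(A+K)=\operatorname{Min}A$ and $A\cap\operatorname{WMin}(A+K)=\operatorname{WMin}A$.

Fix $e\in\operatorname{int}K$ and a linear function $\ell$, positive on $K\setminus\{0\}$, with $\ell(e)=1$. The cones

$$K^\epsilon:=\{v: v+\epsilon\ell(v)e\in K\},\qquad\epsilon\ge0,$$

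are closed, convex, and pointed, and $K^\epsilon\setminus\{0\}\subset\operatorname{int}K^{\epsilon'}$ for $\epsilon<\epsilon'$. If $v_k\in K^{\epsilon_k}$ and $\epsilon_k\to0$, then the cluster points of $\{v_k\}$ lie in $K$.

Let $Y:\mathbb R^q\rightrightarrows\mathbb R^p$, $E(u):=Y(u)+K$, $V(u):=\operatorname{Min}Y(u)$, and $\bar y\in V(\bar u)$. All derivatives are taken at $(\bar u,\bar y)$. For $F\in\{Y,E,V\}$ put

$$DF(d):=\limsup_{t\downarrow0,\ d'\to d}\frac{F(\bar u+td')-\bar y}{t},\qquad D_{low}F(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{F(\bar u+td')-\bar y}{t},$$

where the inner limit is over all sequences $t_k\downarrow0$, $d_k\to d$. Both sets are closed. The mapping $F$ is *semi-differentiable* if they agree for every $d$.

The following notions are taken from [11].

- $Y$ has the *domination property* if $y\in V(u)+K$ for all $(u,y)\in\operatorname{gph}Y$ near $(\bar u,\bar y)$.
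- $\bar y$ is *uniformly efficient* if there is $\epsilon>0$ such that $y$ is $K^\epsilon$-efficient in $Y(u)$ for all $(u,y)\in\operatorname{gph}V$ near $(\bar u,\bar y)$.
- $Y$ is *closed at* $\bar u$ if $\limsup_{u\to\bar u}Y(u)\subseteq Y(\bar u)$, and $Y^\infty(\bar u):=\limsup_{t\downarrow0,\,u\to\bar u}tY(u)$.

We shall use four known facts.

**(R1)** For any closed, convex, and pointed ordering cone, every point of a compact set is dominated by an efficient point of that set [14].

**(R2)** Let $C$ and $Q$ be closed, let $g$ be $C^1$, and let $X(u)=\{x\in C:g(u,x)\in Q\}$. Suppose that $x\in X(0)$ satisfies

$$\mu\in N_Q(g(0,x)),\quad-\nabla_xg(0,x)^T\mu\in N_C(x)\quad\Longrightarrow\quad\mu=0. \tag{CQ}$$

Then there is $\kappa$ such that $\operatorname{dist}(x',X(u))\le\kappa\operatorname{dist}(g(u,x'),Q)$ for all $(u,x')$ near $(0,x)$ with $x'\in C$. This follows from the pseudo-Lipschitz property of $(u,b)\mapsto\{x'\in C:g(u,x')+b\in Q\}$ [13, Theorem 9.40 and Example 9.51].

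**(R3)** A function on $(0,1)$ that is definable in an o-minimal structure on the real field has a limit, possibly infinite, at $0$ [5].

**(R4)** Let $K=\mathbb R^p_+$. A point of a convex polyhedron is weakly efficient (respectively, efficient) if and only if it minimizes $\langle\lambda,\cdot\rangle$ on the polyhedron for some $\lambda\in K\setminus\{0\}$ (respectively, $\lambda\in\operatorname{int}K$). In particular, the efficient set is a union of faces and is closed [10].

## 3. Almost uniformly efficient points

Uniform efficiency asks that all nearby efficient values be $K^\epsilon$-efficient. We ask only that they be close to such values to first order.

For $(u,y)\in\operatorname{gph}V$ and $t,\epsilon>0$, let $V_\epsilon(u,y,t)$ be the set of $K^\epsilon$-efficient points of the compact set $(\operatorname{cl}E(u))\cap(y+tB)$. It is nonempty by (R1).

**Definition 1.** Put

$$\theta_\epsilon:=\limsup_{t\downarrow0}\ \sup\left\{\frac{\operatorname{dist}(y,V_\epsilon(u,y,t))}{t}:\ (u,y)\in\operatorname{gph}V,\ \|(u,y)-(\bar u,\bar y)\|\le t\right\}$$

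and $\theta:=\inf_{\epsilon>0}\theta_\epsilon\in[0,1]$. We call $\bar y$ *almost uniformly efficient* if $\theta=0$.

**Lemma 2.** *If $\bar y$ is uniformly efficient, then $\theta_\epsilon=0$ for some $\epsilon>0$.*

*Proof.* Let $y$ be $K^{2\epsilon}$-efficient in $Y(u)$. The set $y-\operatorname{int}K^{2\epsilon}$ is open, is stable under subtraction of $K$, and misses $Y(u)$. Hence it misses $\operatorname{cl}E(u)$, and $y\in V_\epsilon(u,y,t)$ for all $t>0$. ∎

The next lemma describes efficient points along a convergent sequence of sets. Part (iii) adapts Henig's approximation of efficient points by dilating cones [8].

**Lemma 3.** *Let sets $A_k=A_k+K$ converge to $A$, and let $w_k\in A_k$ converge to $w$. Denote by $P_k^\epsilon$ the set of $K^\epsilon$-efficient points of $(\operatorname{cl}A_k)\cap(w_k+B)$.*

(i) *If $w\in\operatorname{Min}A$, $z_k\in A_k$, and $z_k\leqq w_k$, then $z_k\to w$.*

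(ii) *If $\epsilon>0$ and $\gamma:=\liminf_k\operatorname{dist}(w_k,P_k^\epsilon)<1$, then $\|z-w\|=\gamma$ for some $z\in\operatorname{Min}A$.*

(iii) *If $\epsilon_k\downarrow0$, then $\limsup_k\operatorname{dist}(w_k,P_k^{\epsilon_k})\le\min\{1,\operatorname{dist}(w,\operatorname{Min}A)\}$.*

*Proof.* Note that $A+K=A$.

(i) Suppose that $\|w_k-z_k\|\ge\delta>0$ along a subsequence. The points $w_k-\delta(w_k-z_k)/\|w_k-z_k\|$ lie in $z_k+K\subseteq A_k$. A cluster point of them lies in $A\cap(w-K)$ at distance $\delta$ from $w$, which is impossible.

(ii) Along a subsequence there are $z_k\in P_k^\epsilon$ converging to some $z\in A$ with $\|z-w\|=\gamma$. Suppose that $z-r\in A$ for some $r\in K\setminus\{0\}$. Since $A+K=A$, we may shorten $r$ so that $\|z-r-w\|<1$. Take $z_k'\in A_k$ converging to $z-r$. For large $k$ we have $z_k'\in w_k+B$ and $z_k-z_k'\in\operatorname{int}K^\epsilon$. This contradicts $z_k\in P_k^\epsilon$.

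(iii) The bound $1$ is clear. Let $z\in\operatorname{Min}A$ satisfy $\|z-w\|<1$, and take $z_k\in A_k$ converging to $z$. For large $k$ we have $z_k\in w_k+B$, so (R1) gives $z_k'\in P_k^{\epsilon_k}$ with $z_k-z_k'\in K^{\epsilon_k}$. The sequence $\{z_k'\}$ is bounded, and its cluster points lie in $A\cap(z-K)=\{z\}$. Thus the upper limit is at most $\|z-w\|$. ∎

## 4. A criterion for the semi-derivative of the marginal mapping

We first relate the derivatives of $Y$, $E$, and $V$ by means of the condition

$$DE(0)\cap-K=\{0\}. \tag{2}$$

Identities like those in (ii) below go back to [15, 16].

**Lemma 4.**

(i) *Assume (2). Let $t_k\downarrow0$, let $\{d_k\}$ and $\{w_k\}$ be bounded, and let $z_k\leqq w_k$ satisfy $\bar y+t_kz_k\in E(\bar u+t_kd_k)$. Then $\{z_k\}$ is bounded.*

(ii) *Assume (2). Then $DE(d)=DY(d)+K$ for all $d$, and $E$ is semi-differentiable if $Y$ is. Under the domination property, both assertions also hold with $V$ in place of $Y$.*

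(iii) *Condition (2) holds if $Y$ is closed at $\bar u$ and $DY(0)\cap-K=Y^\infty(\bar u)\cap-K=\{0\}$.*

*Proof.* (i) Put $r_k=w_k-z_k$. Suppose that, along a subsequence, $\|r_k\|\to\infty$ and $r_k/\|r_k\|\to r\in K\setminus\{0\}$. With $s_k=\min\{\|r_k\|,t_k^{-1/2}\}$ we have

$$\bar y+t_ks_k\Big(\frac{w_k}{s_k}-\frac{r_k}{\|r_k\|}\Big)\in E\Big(\bar u+t_ks_k\frac{d_k}{s_k}\Big).$$

Since $s_k\to\infty$ and $t_ks_k\to0$, we get $-r\in DE(0)$, contrary to (2).

(ii) Clearly $DY(d)+K\subseteq DE(d)$. Let $w\in DE(d)$ be realized by $t_k,d_k,w_k$, and choose $z_k\leqq w_k$ with $\bar y+t_kz_k\in Y(\bar u+t_kd_k)$. By (i), $\{z_k\}$ has a cluster point $z$. Then $z\in DY(d)$ and $z\leqq w$, which proves the identity. If $Y$ is semi-differentiable, then $DE(d)=D_{low}Y(d)+K\subseteq D_{low}E(d)$.

Since $\bar y+t_kz_k\to\bar y$, the domination property allows us to choose these points in $V(\bar u+t_kd_k)$. The same argument then applies to $V$.

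(iii) Suppose that $-r\in DE(0)$ with $r\in K\setminus\{0\}$. There are $t_k\downarrow0$, $u_k=\bar u+o(t_k)$, $w_k\to-r$, and $y_k\in Y(u_k)$ with $y_k\leqq\bar y+t_kw_k$. The condition on $Y^\infty(\bar u)$ makes $\{y_k\}$ bounded. Its cluster points lie in $Y(\bar u)\cap(\bar y-K)=\{\bar y\}$, so $s_k:=\|y_k-\bar y\|\to0$.

From $\ell(y_k-\bar y)\le t_k\ell(w_k)$ and $\ell(r)>0$ we see that, for large $k$, $s_k>0$ and $t_k/s_k$ is bounded. A cluster point of $(y_k-\bar y)/s_k$ is therefore a unit vector in $DY(0)\cap-K$, a contradiction. ∎

The following estimates correspond to [11, Proposition 8 and Remark 1]; see also [9]. Here no closedness or cone condition is required.

**Proposition 5.** *If $Y$ has the domination property and $E$ is semi-differentiable, then for every $d$*

$$\operatorname{cl}\operatorname{Min}DE(d)\subseteq D_{low}V(d)\subseteq DV(d)\subseteq DY(d)\cap\operatorname{WMin}DE(d).$$

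*Proof.* Given $t_k\downarrow0$ and $d_k\to d$, put

$$u_k=\bar u+t_kd_k,\qquad A_k=(E(u_k)-\bar y)/t_k. \tag{3}$$

Then $A_k\to DE(d)$. Let $w\in\operatorname{Min}DE(d)$. Choose $w_k\in A_k$ converging to $w$, and $z_k\leqq w_k$ with $\bar y+t_kz_k\in Y(u_k)$. By Lemma 3(i), $z_k\to w$. For large $k$, domination gives $z_k'\leqq z_k$ with $\bar y+t_kz_k'\in V(u_k)$, and again $z_k'\to w$. Since $D_{low}V(d)$ is closed, the first inclusion follows.

Now let $w\in DV(d)\subseteq DY(d)$ be realized by $t_k,d_k,w_k$. If $z\in DE(d)$ and $w-z\in\operatorname{int}K$, take $z_k\in A_k$ converging to $z$. Then $w_k-z_k\in\operatorname{int}K$ for large $k$, although $w_k\in\operatorname{Min}A_k$. This proves the last inclusion. ∎

We can now state the first main result.

**Theorem 6.** *Assume that $Y$ has the domination property and that $E$ is semi-differentiable at $(\bar u,\bar y)$. Then*

$$\theta=\sup\big\{\min\{1,\operatorname{dist}(w,\operatorname{Min}DE(d))\}:\ w\in DV(d),\ \|(d,w)\|\le1\big\}. \tag{4}$$

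*Consequently, $\bar y$ is almost uniformly efficient if and only if $V$ is semi-differentiable at $(\bar u,\bar y)$ and*

$$DV(d)=\operatorname{cl}\operatorname{Min}DE(d)\quad\text{for all }d\in\mathbb R^q. \tag{5}$$

*Proof.* For the sets (3) and $y_k=\bar y+t_kw_k\in V(u_k)$ we have, in the notation of Lemma 3,

$$\operatorname{dist}(y_k,V_\epsilon(u_k,y_k,t_k))/t_k=\operatorname{dist}(w_k,P_k^\epsilon).$$

Let $w\in DV(d)$ with $\|(d,w)\|\le1$ be realized by $t_k,d_k,w_k$. Multiplying $t_k$ and dividing $(d_k,w_k)$ by $\max\{1,\|(d_k,w_k)\|\}$, we may assume that $\|(d_k,w_k)\|\le1$. Lemma 3(ii) then gives

$$\theta_\epsilon<1\quad\Longrightarrow\quad\|z-w\|\le\theta_\epsilon\ \text{ for some }z\in\operatorname{Min}DE(d). \tag{6}$$

Hence the supremum in (4) is at most $\theta$.

Conversely, $\theta_{1/k}\ge\theta$ for every $k$. So we can choose $t_k<1/k$ and $(d_k,w_k)$ of norm at most $1$ such that

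$$\bar y+t_kw_k\in V(u_k),\qquad\operatorname{dist}(w_k,P_k^{1/k})\ge\theta-1/k.$$

Along a subsequence, $(d_k,w_k)\to(d,w)$ with $w\in DV(d)$. Lemma 3(iii) gives $\theta\le\min\{1,\operatorname{dist}(w,\operatorname{Min}DE(d))\}$. This proves (4).

By (4) and positive homogeneity, $\theta=0$ if and only if $DV(d)\subseteq\operatorname{cl}\operatorname{Min}DE(d)$ for all $d$. Proposition 5 completes the proof. ∎

For the formula without closure, semi-differentiability of the profile is itself necessary.

**Corollary 7.** *Assume that $Y$ has the domination property. The following are equivalent:*

(a) *$V$ is semi-differentiable and $DV(d)=\operatorname{Min}DE(d)$ for all $d$;*

(b) *$E$ is semi-differentiable, $\bar y$ is almost uniformly efficient, and $\operatorname{Min}DE(d)$ is closed for all $d$.*

*These statements imply (1) and (2). They hold whenever $E$ is semi-differentiable and $\bar y$ is uniformly efficient.*

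*Proof.* Under (a) we have $0\in DV(0)=\operatorname{Min}DE(0)$, which is (2). By Lemma 4(ii), $E$ is semi-differentiable and $\operatorname{Min}DE(d)=\operatorname{Min}DY(d)$, so (1) holds. Since $DV(d)$ is closed, Theorem 6 gives (b). The same theorem shows that (b) implies (a).

If $E$ is semi-differentiable and $\bar y$ is uniformly efficient, then Lemma 2, (6), and homogeneity give $DV(d)\subseteq\operatorname{Min}DE(d)$. Proposition 5 yields (a). ∎

*Remark 1.* By Lemma 4, the hypotheses of [11, Theorem 10] make $E$ semi-differentiable. That theorem is thus a special case of the last assertion of Corollary 7.

The next criterion involves the derivatives only. It follows at once from Proposition 5 and Theorem 6.

**Corollary 8.** *Under the assumptions of Theorem 6, suppose that $DY(d)\cap\operatorname{WMin}DE(d)\subseteq\operatorname{cl}\operatorname{Min}DE(d)$ for all $d$. Then $\theta=0$, $V$ is semi-differentiable, and (5) holds.*

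*Example 9.* Let $K=\mathbb R^2_+$, $L=\{(s,-s):s\in\mathbb R\}$, and $Y(u)=(L\cap B)\cup\{u\}$ for $u\in\mathbb R^2$, with $\bar u=\bar y=0$. Then $Y$ is semi-differentiable with $DY(d)=L\cup\{d\}$, and Lemma 4 applies. If $d_1+d_2\ge0$, then $\operatorname{Min}DY(d)=\operatorname{WMin}DY(d)=L$. Otherwise,

$$\operatorname{Min}DY(d)=\{d\}\cup\{(s,-s):s<d_1\text{ or }s>-d_2\},$$

and $\operatorname{WMin}DY(d)$ is the closure of this set. By Corollary 8, $V$ is semi-differentiable and $\theta=0$. Formula (1) fails because its right-hand side is not closed. In particular, $\bar y$ is not uniformly efficient.

For the one-parameter family $v\mapsto Y(-v^2,-v^2)$ the derivative is constantly $L$, so (1) holds. Uniform efficiency still fails, because the efficient point $(s,-s)$ with $s>v^2>0$ is not $K^\epsilon$-efficient when $s$ is close to $v^2$.

*Remark 2.* Theorem 6 characterizes semi-differentiability together with (5). A particular $V$ can be semi-differentiable with a larger derivative, as happens for the union in [11, Example 5]. Theorem 11 will show that, in its setting, some other perturbation of the same problem then destroys semi-differentiability.

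## 5. Perturbations of a problem with a general constraint

Let $C\subset\mathbb R^n$ be compact, let $Q\subseteq\mathbb R^m$ be closed, and let $f_0:\mathbb R^n\to\mathbb R^p$ and $g_0:\mathbb R^n\to\mathbb R^m$ be $C^1$. A *perturbation* is a pair of $C^1$ mappings $f,g$ on $\mathbb R^q\times\mathbb R^n$, for some $q\ge1$, with $f(0,\cdot)=f_0$ and $g(0,\cdot)=g_0$. It defines

$$X(u)=\{x\in C:g(u,x)\in Q\},\qquad Y(u)=f(u,X(u)).$$

The sets $Y(u)$ are compact, so the domination property holds. Let $\bar u=0$, $\bar y\in Y(0)$, and $S:=\{x\in X(0):f_0(x)=\bar y\}$. From now on we assume:

**(A1)** $T_{E(0)}(\bar y)\cap-K=\{0\}$;

**(A2)** (CQ) holds at every $x\in S$.

Both assumptions concern only the unperturbed problem. Condition (A1) is proper efficiency in the sense of Borwein [4]. It implies $\bar y\in V(0)$, and it follows from uniform efficiency or from (2).

In the spirit of image space analysis [7], we take tangents in the space of objective and constraint values. For $x\in S$ put

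$$\delta_t(x,w,b):=\min_{x'\in C}\Big\{\|x'-x\|+\frac{\|f_0(x')-\bar y-tw\|+\operatorname{dist}(g_0(x')+tb,Q)}{t}\Big\}.$$

Define $\delta_t^+\le\delta_t$ in the same way, with $\operatorname{dist}(f_0(x'),\bar y+tw-K)$ in place of $\|f_0(x')-\bar y-tw\|$. Set

$$\mathcal T(x):=\{(w,b):\liminf_{t\downarrow0}\delta_t(x,w,b)=0\},\qquad\mathcal T^\flat(x):=\{(w,b):\lim_{t\downarrow0}\delta_t^+(x,w,b)=0\}.$$

Thus $(w,b)\in\mathcal T(x)$ means that there are $t_k\downarrow0$ and $x_k\in C$ with

$$x_k\to x,\qquad f_0(x_k)=\bar y+t_kw+o(t_k),\qquad\operatorname{dist}(g_0(x_k)+t_kb,Q)=o(t_k). \tag{7}$$

No rate is imposed on $x_k\to x$. Both sets are cones containing $0$. They have closed graphs over $S$, because $\delta_t$ and $\delta_t^+$ are Lipschitz in $(x,w,b)$ uniformly in $t$.

We call $x$ *derivable* if $\mathcal T(x)\subseteq\mathcal T^\flat(x)$. We write $T(x,b):=\{w:(w,b)\in\mathcal T(x)\}$, and for a continuous mapping $(a,b):S\to\mathbb R^p\times\mathbb R^m$ we put

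$$H(a,b):=\bigcup_{x\in S}\big(a(x)+T(x,b(x))\big).$$

For a perturbation and a direction $d$, let $a_d=\nabla_uf(0,\cdot)d$ and $b_d=\nabla_ug(0,\cdot)d$.

**Lemma 10.** *For every perturbation, $DY(d)=H(a_d,b_d)$ for all $d$, and (2) holds. If all points of $S$ are derivable, then $E$ is semi-differentiable. Moreover, there is $c>0$ such that*

$$\|w\|\le c\big(\|b\|+\operatorname{dist}(w,-K)\big)\quad\text{for all }x\in S,\ (w,b)\in\mathcal T(x). \tag{8}$$

*Proof.* Let $t_k\downarrow0$, $d_k\to d$, and $u_k=t_kd_k$. We use three observations.

(O1) If $x_k\in X(u_k)$ and $f(u_k,x_k)\leqq y_k\to\bar y$, then $\{x_k\}$ has cluster points and they lie in $S$. This holds because $C$ is compact and $\bar y$ is efficient.

(O2) If $x_k\to x$, then $f(u_k,x_k)=f_0(x_k)+t_ka_d(x)+o(t_k)$, and similarly for $g$.

(O3) If $x_k\to x\in S$ within $C$ and $\operatorname{dist}(g(u_k,x_k),Q)=o(t_k)$, then there are $x_k'\in X(u_k)$ with $f(u_k,x_k')=f(u_k,x_k)+o(t_k)$. This follows from (R2) and the local Lipschitz continuity of $f$.

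Observations (O1) and (O2) give $DY(d)\subseteq H(a_d,b_d)$. Applying (O2) and (O3) to the sequences (7) gives the reverse inclusion.

Let $w\in DE(0)$. Then $f(u_k,x_k)\leqq\bar y+t_kw+o(t_k)$ for some $t_k\downarrow0$, $u_k=o(t_k)$, and $x_k\in X(u_k)$. By (O1) we may assume that $x_k\to x\in S$, and by (O2), $\operatorname{dist}(g_0(x_k),Q)=o(t_k)$. Now (O3), applied with the parameter $0$, gives $w\in T_{E(0)}(\bar y)$. So (A1) implies (2).

If $(w,b_d(x))\in\mathcal T^\flat(x)$, then (O2) and (O3) apply along every pair of sequences $t_k\downarrow0$, $d_k\to d$, and give $a_d(x)+w\in D_{low}E(d)$. When all points of $S$ are derivable, Lemma 4(ii) therefore yields $DE(d)=DY(d)+K\subseteq D_{low}E(d)$.

Finally, if (8) failed, there would be $(w_k,b_k)\in\mathcal T(x_k)$ with $\|w_k\|=1$, $b_k\to0$, and $\operatorname{dist}(w_k,-K)\to0$. Passing to a limit gives a unit vector in $T(x,0)\cap-K$ for some $x\in S$. Since $T(x,0)\subseteq DY(0)$, this contradicts (2). ∎

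Estimate (8) and the closed graph of $\mathcal T$ have two consequences. The cone $\mathcal T^+(x):=\mathcal T(x)+(K\times\{0\})$ is closed. Also, for every continuous $(a,b)$ and every $y$,

$$\{(x,z):x\in S,\ z\in a(x)+T(x,b(x)),\ z\leqq y\}\quad\text{is compact}. \tag{9}$$

Comparing efficient with weakly efficient points is classical in the study of the continuity of efficient sets. See [14, Chapter 4], and see [6] for an early necessary and sufficient stability condition. Our second main result gives an exact condition of this kind for semi-differentiability.

**Theorem 11.** *Under (A1) and (A2), the following are equivalent:*

(a) *$V$ is semi-differentiable at $(0,\bar y)$ for every perturbation;*

(b) *the same holds for every perturbation with $q=1$;*

(c) *all points of $S$ are derivable, and $\operatorname{WMin}H(a,b)=\operatorname{cl}\operatorname{Min}H(a,b)$ for every continuous $(a,b)$.*

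*In this case, for every perturbation, $\bar y$ is almost uniformly efficient and $DV(d)=\operatorname{cl}\operatorname{Min}H(a_d,b_d)$ for all $d$.*

*Proof.* By Lemmas 4 and 10 and Corollary 8, (c) implies (a) and the last assertion. Clearly (a) implies (b).

Assume (b). By Lemmas 4(ii) and 10, $E$ is semi-differentiable for every perturbation with $q=1$.

*Claim 1. Every $x\in S$ is derivable.*

Let $(w,b)\in\mathcal T(x)$ and $M>0$. Consider

$$f(u,x')=f_0(x')+uM\|x'-x\|^2e,\qquad g(u,x')=g_0(x')+ub.$$

By Lemma 10, $w\in DY(1)\subseteq D_{low}E(1)$. So for any $t_k\downarrow0$ there are $x_k\in X(t_k)$ and $w_k\to w$ with

$$z_k+M\|x_k-x\|^2e\leqq w_k,\qquad\text{where }z_k:=(f_0(x_k)-\bar y)/t_k.$$

The sequence $\{z_k\}$ is bounded by Lemma 4(i). Every cluster point $(x^*,z)$ of $\{(x_k,z_k)\}$ satisfies $x^*\in S$, $z\in T(x^*,b)$, and $z+M\|x^*-x\|^2e\leqq w$. By (8), $\|z\|\le c(\|b\|+\|w\|)$. Hence

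$$M\|x^*-x\|^2\le\ell(w-z)\le c',$$

where $c'$ depends neither on $M$ nor on $\{t_k\}$. Since $\delta_{t_k}^+(x,w,b)\le\|x_k-x\|+\|w_k-w\|$, we obtain $\limsup_{t\downarrow0}\delta_t^+(x,w,b)\le\sqrt{c'/M}$. Letting $M\to\infty$ proves the claim.

*Claim 2. Every continuous $(a,b)$ equals $(a_1,b_1)$ on $S$ for some perturbation with $q=1$.*

We use a standard mollification. Extend $a$ continuously to $\mathbb R^n$, take a smooth probability density $\varphi$ with compact support, and put

$$h(u,x)=u\int a(x-u\xi)\varphi(\xi)\,d\xi.$$

For $u\ne0$, a change of variables gives

$$\partial_{x_i}h=\int a(x-u\xi)\,\partial_i\varphi(\xi)\,d\xi,\qquad\partial_uh=\int a(x-u\xi)\big[(1-n)\varphi(\xi)-\langle\xi,\nabla\varphi(\xi)\rangle\big]d\xi.$$

These integrals are continuous in $(u,x)$. At $u=0$ they equal $0$ and $a(x)$, which are the partial derivatives of $h$ there. So $h$ is $C^1$. Take $f=f_0+h$, and construct $g$ from $b$ in the same way.

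Now fix $(a,b)$, the perturbation of Claim 2, and $H=H(a,b)$. The compact sets $Z_t:=(Y(t)-\bar y)/t$ satisfy

$$\limsup_{t\downarrow0}Z_t=H,\qquad\lim_{t\downarrow0}(Z_t+K)=H+K.$$

Since $H$ is closed, $\operatorname{cl}\operatorname{Min}H\subseteq\operatorname{WMin}H$. Suppose that the inclusion is strict. Choose $w\in\operatorname{WMin}H$ and $\eta>0$ such that $w+2\eta B$ misses $\operatorname{Min}H$. We shall tilt the sets $Z_t$ so that efficient points near $w$ alternately appear and disappear. Put

$$\chi(z)=\arctan\ell(z),\qquad\Psi_\sigma(z)=z+\sigma\chi(z)e.$$

*Claim 3. If $0<\sigma\le\eta/(2\|e\|)$, then $\operatorname{Min}\Psi_\sigma(Z_t)$ misses $w+\eta B$ for all small $t>0$.*

Otherwise there are $t_k\downarrow0$ and $z_k\in Z_{t_k}$ such that $\Psi_\sigma(z_k)$ is efficient in $\Psi_\sigma(Z_{t_k})$ and $z_k\to z\in H\cap(w+2\eta B)$. As $z\notin\operatorname{Min}H$, there is $z'\in H\setminus\{z\}$ with $z'\leqq z$. Then $\chi(z')<\chi(z)$, so $\Psi_\sigma(z)-\Psi_\sigma(z')\in\operatorname{int}K$.

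Choose $z_k'\to z'$ and $z_k''\in Z_{t_k}$ with $z_k''\leqq z_k'$. Since $\Psi_\sigma$ preserves the order, $\Psi_\sigma(z_k)-\Psi_\sigma(z_k'')\in\operatorname{int}K$ for large $k$. This contradicts the efficiency of $\Psi_\sigma(z_k)$.

*Claim 4. If $-1<\sigma<0$, then $\Psi_\sigma(w)\in\limsup_{t\downarrow0}\operatorname{Min}\Psi_\sigma(Z_t)$.*

Take $t_k\downarrow0$ and $w_k\in Z_{t_k}$ converging to $w$. By (R1) there are $z_k\in Z_{t_k}$ such that $\Psi_\sigma(z_k)$ is efficient in $\Psi_\sigma(Z_{t_k})$ and $r_k:=\Psi_\sigma(w_k)-\Psi_\sigma(z_k)\in K$. The function $s\mapsto s+\sigma\arctan s$ is strictly increasing, so $\ell(r_k)\ge0$ gives $\gamma_k:=\chi(w_k)-\chi(z_k)\in[0,\pi]$. Moreover,

$$w_k-z_k=r_k+|\sigma|\gamma_ke\in K.$$

Thus every cluster point $\gamma$ of $\{\gamma_k\}$ satisfies $w-|\sigma|\gamma e\in H+K$. Weak efficiency of $w$ forces $\gamma=0$. Hence $\ell(z_k)\to\ell(w)$. As $w_k-z_k\in K$, it follows that $z_k\to w$, which proves the claim.

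To finish, let $\sigma_j=(-1)^j/j$ for large $j$. By Claims 3 and 4 we can choose $t_j>0$ with $t_{j+1}<t_j/4$ such that $\operatorname{dist}(w,\operatorname{Min}\Psi_{\sigma_j}(Z_{t_j}))$ is at least $\eta$ for even $j$ and at most $2\|e\|/j$ for odd $j$.

Take a smooth function $\beta$ supported in $(1/2,2)$ with $\beta(1)=1$, and put $\sigma(u)=\sum_j\sigma_j\beta(u/t_j)$. Then $\sigma(t_j)=\sigma_j$, and both $\sigma(u)$ and $u\sigma'(u)$ tend to $0$ as $u\downarrow0$. Define $\omega(u,s)=u\sigma(u)\arctan(s/u)$ for $u>0$, and $\omega(u,s)=0$ for $u\le0$. For $u>0$ and $\tau=s/u$,

$$\partial_s\omega=\frac{\sigma(u)}{1+\tau^2},\qquad\partial_u\omega=(\sigma(u)+u\sigma'(u))\arctan\tau-\frac{\sigma(u)\tau}{1+\tau^2}.$$

These derivatives and $\omega/u$ tend to $0$ uniformly in $s$ as $u\downarrow0$. So $\omega$ is $C^1$, and

$$\tilde f(u,x):=f(u,x)+\omega\big(u,\ell(f(u,x)-\bar y)\big)e$$

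defines a perturbation $(\tilde f,g)$. Its marginal mapping satisfies $(\tilde V(t_j)-\bar y)/t_j=\operatorname{Min}\Psi_{\sigma_j}(Z_{t_j})$. Hence $w\in D\tilde V(1)\setminus D_{low}\tilde V(1)$, contrary to (b). ∎

To make condition (c) explicit, we need to single out finitely many solutions.

**Lemma 12.** *Let $x_1,\dots,x_s\in S$ be distinct, let $P=\bigcup_i(a^i+T(x_i,b^i))$ for some vectors $a^i,b^i$, and let $w\in\operatorname{WMin}P$. Then there are a continuous $(a,b)$ and a neighborhood $N$ of $w$ such that*

$$w\in\operatorname{WMin}H(a,b),\qquad N\cap\operatorname{Min}H(a,b)\subseteq\operatorname{Min}P.$$

*Proof.* Let $N=w+e-K$. Choose a continuous $(\hat a,b)$ with value $(a^i,b^i)$ at $x_i$, and let $G$ be the compact set (9) for $(\hat a,b)$ and $y=w+e$. The set $P+K$ is closed and nonempty, and $e\in\operatorname{int}K$. Therefore

$$\phi(z):=\min\{\tau\ge0:z+\tau e\in P+K\}$$

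is finite and Lipschitz. Put $r(x)=\min_i\|x-x_i\|$ and

$$\psi(\rho):=\max\{\phi(z):(x,z)\in G,\ r(x)\le\rho\}.$$

The function $\psi$ is bounded and nondecreasing. By compactness, $\psi(\rho)\to\psi(0)=0$ as $\rho\downarrow0$. Hence $\alpha(x):=\int_1^2\psi(\tau r(x))\,d\tau$ is continuous, vanishes at each $x_i$, and satisfies $\alpha(x)\ge\psi(r(x))$.

Set $a=\hat a+\alpha e$. Then $P\subseteq H(a,b)$. A point of $H(a,b)\cap N$ has the form $z+\alpha(x)e$ with $(x,z)\in G$, so $H(a,b)\cap N\subseteq P+K$. These two inclusions give both assertions. ∎

The conclusion of [11] can now be tested at each solution separately.

**Corollary 13.** *Assume (A1) and (A2). The mapping $V$ is semi-differentiable and satisfies (1) for every perturbation if and only if all points of $S$ are derivable and, for all $x\in S$ and $b\in\mathbb R^m$,*

$$\operatorname{Min}T(x,b)=\begin{cases}\operatorname{WMin}T(x,b)&\text{if }S\text{ is a singleton},\\ \operatorname{WMin}(T(x,b)+K)&\text{otherwise}.\end{cases}$$

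*Proof.* By Theorem 11 and its Claim 2, the property in question is equivalent to derivability together with

$$\operatorname{WMin}H(a,b)=\operatorname{Min}H(a,b)\quad\text{for all continuous }(a,b). \tag{10}$$

This settles the case of a singleton. Let $S$ have at least two points.

Assume the condition of the corollary, and let $w\in H(a,b)$ be inefficient. Then $w-a(x)\in T(x,b(x))+(K\setminus\{0\})$ for some $x$. So $w-a(x)$ is not weakly efficient in $T(x,b(x))+K$, and $w\notin\operatorname{WMin}H(a,b)$. This proves (10).

Conversely, assume (10) and let $w\in\operatorname{WMin}(T(x,b)+K)$. Pick $x'\in S\setminus\{x\}$ and put $P=T(x,b)\cup(w+T(x',0))$. Since $T(x',0)\cap-K=\{0\}$, we have $w\in\operatorname{WMin}P$. Lemma 12 and (10) give $w\in\operatorname{Min}P$. As $w\in T(x,b)+K$, it follows that $w\in\operatorname{Min}T(x,b)$. ∎

We next give conditions for derivability. Let $K^+$ be the positive polar cone of $K$. The multiplier cone at $x\in S$ is

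$$\Lambda(x):=\{(\lambda,\mu)\in K^+\times N_Q(g_0(x)):-\nabla f_0(x)^T\lambda-\nabla g_0(x)^T\mu\in N_C(x)\},$$

and the linearized cone is

$$\mathcal L(x):=\{(\nabla f_0(x)v,b):v\in T_C(x),\ \nabla g_0(x)v+b\in T_Q(g_0(x))\}.$$

**Proposition 14.** *All points of $S$ are derivable if $C$, $Q$, $f_0|_C$, and $g_0|_C$ are definable in an o-minimal structure on the real field.*

*A point $x\in S$ is also derivable if $C$ and $Q$ are regular at $x$ and $g_0(x)$, respectively, and one of the following holds:*

(i) *(kernel condition) $v=0$ is the only $v\in T_C(x)$ with $\nabla g_0(x)v\in T_Q(g_0(x))$ and $\nabla f_0(x)v=0$;*

(ii) *for some ball $U$ centered at $x$, $f_0$ is $K$-convex on $U$ and $\{(x',b):x'\in C\cap U,\ g_0(x')+b\in Q\}$ is convex;*

(iii) *$\Lambda(x)$ is a ray.*

*In these three cases,*

$$\mathcal T^+(x)=\{(w,b):\langle\lambda,w\rangle\ge\langle\mu,b\rangle\text{ for all }(\lambda,\mu)\in\Lambda(x)\}. \tag{11}$$

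*In case (i), and in case (ii) with $f_0$ affine on $U$, we also have $\mathcal T(x)=\operatorname{cl}\mathcal L(x)$. In case (i), $x$ is isolated in $S$.*

*Proof.* In the definable case, the function $t\mapsto\delta_t(x,w,b)$ is definable. If its lower limit is $0$, then so is its limit, by (R3). This proves the first assertion.

Now assume regularity. By the bipolar theorem, the right-hand side of (11) equals $\mathcal M:=\operatorname{cl}(\mathcal L(x)+(K\times\{0\}))$.

Consider sequences as in (7) and points $\zeta_k\in Q$ with $\zeta_k=g_0(x_k)+t_kb+o(t_k)$. Let $v\in T_C(x)$ and $\nu\in T_Q(g_0(x))$. These are Clarke tangent vectors, so there are $v_k\to v$ and $\nu_k\to\nu$ with $x_k+t_kv_k\in C$ and $\zeta_k+t_k\nu_k\in Q$. The points $x_k+t_kv_k$ then satisfy (7) for

$$(w+\nabla f_0(x)v,\ b+\nu-\nabla g_0(x)v).$$

Hence $\mathcal T(x)+\mathcal L(x)\subseteq\mathcal T(x)$. Taking $x_k=x$, $(w,b)=0$, and arbitrary $t_k$ gives $\mathcal L(x)\subseteq\mathcal T(x)\cap\mathcal T^\flat(x)$. The cones $\mathcal T^+(x)$ and $\mathcal T^\flat(x)$ are closed and stable under addition of $K\times\{0\}$, so both contain $\mathcal M$. It remains to prove that $\mathcal T(x)\subseteq\mathcal M$.

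In case (i), the vectors $v_k=(x_k-x)/t_k$ from (7) are bounded, since otherwise a cluster point of $v_k/\|v_k\|$ would violate (i). So $\mathcal T(x)=\mathcal L(x)$. The same normalization shows that no sequence in $S\setminus\{x\}$ converges to $x$.

In case (ii), put $v_k=(x_k-x)/t_k$ and $b_k=(\zeta_k-g_0(x_k))/t_k$, so that $b_k\to b$. Differentiating along the segment from $(x,0)$ to $(x_k,t_kb_k)$ gives $(\nabla f_0(x)v_k,b_k)\in\mathcal L(x)$. Also $\nabla f_0(x)v_k\leqq(f_0(x_k)-\bar y)/t_k$, with equality when $f_0$ is affine. Thus $(w,b)\in\mathcal M$, and $(w,b)\in\operatorname{cl}\mathcal L(x)$ in the affine case.

In case (iii), $\mathcal M$ is a half-space and $\mathcal T^+(x)+\mathcal M\subseteq\mathcal T^+(x)$. If the cone $\mathcal T^+(x)$ had a point outside $\mathcal M$, it would be the whole space. But $(-e,0)\notin\mathcal T^+(x)$ by (8). ∎

Combining this with Lemmas 4 and 10, Theorem 6, and Corollary 7 gives a result for a single perturbation.

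**Corollary 15.** *Assume (A1) and (A2), let all points of $S$ be derivable, and fix a perturbation. Then $V$ is semi-differentiable with $DV(d)=\operatorname{cl}\operatorname{Min}H(a_d,b_d)$ for all $d$ if and only if $\bar y$ is almost uniformly efficient. If every $x\in S$ falls under one of the cases (i)–(iii) of Proposition 14, this formula reads*

$$DV(d)=\operatorname{cl}\operatorname{Min}\bigcup_{x\in S}\big\{w:\langle\lambda,w-\nabla_uf(0,x)d\rangle\ge\langle\mu,\nabla_ug(0,x)d\rangle\ \ \forall(\lambda,\mu)\in\Lambda(x)\big\}. \tag{12}$$

*At a uniformly efficient point the closures can be omitted.*

*Remark 3.* Theorem 24 of [11] covers case (i) at a uniformly efficient point. Corollary 15 needs no kernel condition for semialgebraic data, or for real analytic $f_0,g_0$ with semialgebraic $C,Q$, and the perturbation may be any $C^1$ one. For $p=1$, formula (12) in cases (ii) and (iii) is of the classical type due to Danskin, Gol'shtein, and Gauvin and Dubeau; see [3, section 4.3].

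Smoothness alone does not give derivability. We use the familiar oscillation $s\sin\ln s$, as in [11, Example 11].

*Example 16.* Let $K=\mathbb R^2_+$ and $C=[0,1]$, with no further constraint. Let $f_0(x)=\exp(-1/x)\,(1,\sin(1/x)-2)$ for $x>0$ and $f_0(x)=0$ otherwise. This mapping is $C^\infty$. For the constant perturbation, $Y(u)$ is the graph of $s\mapsto-s(2+\sin\ln s)$ on $[0,\exp(-1)]$. Its slopes lie in $[-2-\sqrt2,-2+\sqrt2]$, so $V=Y$ and $\bar y=0$ is uniformly efficient. However, $V(0)/t$ has different limits along $t=\exp(-2k\pi)$ and $t=\exp(-(2k+1)\pi)$. Thus $V$ is not semi-differentiable.

## 6. Problems with inequality constraints and unions of polyhedral sets

Let $K=\mathbb R^p_+$, $Q=-\mathbb R^m_+$, and $S\subset\operatorname{int}C$. Then (A2) is the Mangasarian–Fromovitz condition. We add one assumption.

**(A3)** At each $x\in S$, the kernel condition holds, or $f_0$ and $g_0$ are affine near $x$, or $\Lambda(x)$ is a ray.

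The cone $\Lambda(x)$ is polyhedral and pointed. By (A2), each of its nonzero elements $(\lambda,\mu)$ has $\lambda\ne0$, and we call such a $\lambda$ a *weight* at $x$. A weight is *degenerate* if it has a zero component. It is *extreme* if $(\lambda,\mu)$ spans an extreme ray of $\Lambda(x)$ for some $\mu$. Consider the following conditions.

**(M1)** For each $x\in S$ and each nonzero $(\lambda,\mu)\in\Lambda(x)$, there is $(\lambda',\mu')\in\Lambda(x)$ with $\lambda'\in\operatorname{int}\mathbb R^p_+$ and $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$.

**(M2)** If $x_0,x_1,\dots,x_s\in S$ are distinct, $s\ge1$, and $\lambda^i$ is a degenerate extreme weight at $x_i$ for $i=1,\dots,s$, then $\lambda^1+\dots+\lambda^s$ is not a weight at $x_0$.

**Theorem 17.** *In the setting of this section, assume (A1)–(A3).*

(i) *$V$ is semi-differentiable at $(0,\bar y)$ for every perturbation if and only if (M1) and (M2) hold. Its semi-derivative is then given by (12).*

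(ii) *$V$ is semi-differentiable and satisfies (1) for every perturbation if and only if either $S$ is a singleton and (M1) holds, or no point of $S$ has a degenerate weight.*

*Proof.* By Proposition 14, all points of $S$ are derivable and (11) holds. Since $\Lambda(x)$ is pointed, $\mathcal T^+(x)$ has full dimension, and its facets correspond to the extreme rays of $\Lambda(x)$. Decomposing a multiplier into extreme ones shows that a point with a degenerate weight has a degenerate extreme weight.

*Claim 1. (M1) holds at $x$ if and only if $\operatorname{WMin}T(x,b)=\operatorname{Min}T(x,b)$ for all $b$. Moreover, $\operatorname{Min}T(x,b)$ is always closed.*

Suppose that $\Lambda(x)$ is a ray, spanned by $(\lambda,\mu)$. The half-space $T(x,0)+K$ meets $-K$ only at $0$, so $\lambda$ is not degenerate and (M1) holds. By (11), the efficient and the weakly efficient points of $T(x,b)$ are both given by $\langle\lambda,w\rangle=\langle\mu,b\rangle$.

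In the other two cases, $\mathcal T(x)=\mathcal L(x)$ is polyhedral. If $I$ is the active index set at $x$, then

$$T(x,b)=\{\nabla f_0(x)v:\nabla g_{0,j}(x)v+b_j\le0\text{ for }j\in I\}.$$

For a feasible $v$, let $J\subseteq I$ index the inequalities that hold with equality. By (R4) and linear programming duality, $\nabla f_0(x)v$ is weakly efficient if and only if some nonzero $(\lambda,\mu)\in\Lambda(x)$ has $\operatorname{supp}\mu\subseteq J$. It is efficient if and only if such a multiplier exists with $\lambda$ not degenerate. Every $J\subseteq I$ occurs for $v=0$ and a suitable $b$. This proves the equivalence, and closedness follows from (R4).

*Claim 2. The conditions in (i) are necessary.*

By Theorem 11 and Lemma 12, every finite union $P$ as in that lemma satisfies

$$\operatorname{WMin}P\subseteq\operatorname{cl}\operatorname{Min}P. \tag{13}$$

Taking a single set and using Claim 1 gives (M1).

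Suppose that $x_0,\dots,x_s$ and $\lambda^1,\dots,\lambda^s$ violate (M2). For $i\ge1$, choose $(w^i,b^i)$ in the relative interior of the facet of $\mathcal T^+(x_i)$ given by an extreme multiplier with weight $\lambda^i$. Put

$$P_0=T(x_0,0),\qquad P_i=T(x_i,b^i)-w^i,\qquad G_i=\{z:\langle\lambda^i,z\rangle\ge0\}.$$

Then $P_i+K\subseteq G_i$, with equality near $0$. Since $\sum_i\lambda^i$ is a weight at $x_0$, (11) gives $P_0\subseteq G:=\bigcup_{i\ge1}G_i$. So $P=\bigcup_{i\ge0}P_i$ satisfies $0\in P\subseteq G$, and $P+K$ coincides with $G$ near $0$.

As $G$ misses $-\operatorname{int}K$, we have $0\in\operatorname{WMin}P$. On the other hand, let $z\in P$ be close to $0$, say $z\in G_i$. Slightly decreasing a coordinate of $z$ at which $\lambda^i$ vanishes gives a point of $G_i$ near $0$, hence a point of $P+K$. So $z\notin\operatorname{Min}P$. This contradicts (13).

*Claim 3. Under (M2), the set $S_0$ of points of $S$ with a degenerate weight is finite, and its points are isolated in $S$.*

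Let $x\in S_0$. By the proof of Claim 1, $\Lambda(x)$ is not a ray. If the kernel condition holds, then $x$ is isolated by Proposition 14.

Suppose that the data are affine near $x$, and let $x'\in S$ be close to $x$. For $(\lambda,\mu)\in\Lambda(x)$, the affine function $\langle\lambda,f_0\rangle+\langle\mu,g_0\rangle$ has zero gradient. Since $f_0(x')=f_0(x)$, we get $\langle\mu,g_0(x')\rangle=0$, so $(\lambda,\mu)\in\Lambda(x')$. A degenerate extreme weight at $x$ is thus a weight at $x'$, and (M2) forces $x'=x$.

Finally, taking limits of normalized multipliers shows that $S_0$ is closed. Being compact and discrete, it is finite.

*Claim 4. The conditions in (i) are sufficient.*

We verify condition (c) of Theorem 11. Let $(a,b)$ be continuous, put $P_x=a(x)+T(x,b(x))$ and $H=H(a,b)$, and let $w\in\operatorname{WMin}H$, say $w\in P_{x_0}$. Define

$$F:=\{x\in S:w\in P_x+(K\setminus\{0\})\}.$$

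If $F$ is empty, then $w\in\operatorname{Min}H$. Suppose that it is not.

For $x\in F$, the point $w$ lies on the boundary of the polyhedron $P_x+K$. By (11), there is an extreme weight $\lambda^x$ at $x$ such that

$$\langle\lambda^x,z-w\rangle\ge0\quad\text{for all }z\in P_x+K. \tag{14}$$

Taking $z=w-r\in P_x$ with $r\in K\setminus\{0\}$ shows that $\lambda^x$ is degenerate. Hence $F\subseteq S_0$. By (M1) and Claim 1, $x_0\notin F$.

We assert that the convex set $W=P_{x_0}+K-w$, which contains $0$, meets the open convex cone

$$O=\{h:\langle\lambda^x,h\rangle<0\text{ for all }x\in F\}.$$

This cone contains $-e$. If the two sets were disjoint, separation and the Farkas lemma would give a nonzero $\lambda=\sum_{x\in F}\alpha_x\lambda^x$, with $\alpha_x\ge0$, that is nonnegative on $W$. By (11), $W$ contains every $h$ on which all weights at $x_0$ are nonnegative. By the Farkas lemma again, $\lambda$ would be a weight at $x_0$, contrary to (M2).

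Take $h\in W\cap O$ and put $w_k=w+h/k$. Then $w_k\in P_{x_0}+K$, while (14) shows that $w_k\notin P_x+K$ for $x\in F$. By (9) and (R1), there are $z_k\in\operatorname{Min}H$ with $z_k\leqq w_k$. Write $z_k\in P_{x_k}$, so that $x_k\notin F$.

By (9), a subsequence of $(x_k,z_k)$ converges to some $(x^*,z)$ with $z\in P_{x^*}$ and $z\leqq w$. The points of $F$ are isolated in $S$, so $x^*\notin F$. Therefore $z=w$, and $w\in\operatorname{cl}\operatorname{Min}H$. Together with Corollary 15, this proves (i).

For (ii), the case of a singleton follows from Corollary 13 and Claim 1. If no weight is degenerate, then the set $F$ above is always empty, so (10) holds. Finally, let $S$ have at least two points, and let some $x\in S$ have a degenerate weight. As in Claim 2, some set $T(x,b)+K$ coincides near one of its boundary points with a half-space whose normal is degenerate. That point is weakly efficient but not efficient, so the condition of Corollary 13 fails. ∎

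*Remark 4.* Theorem 26 of [11] concerns a linear objective over a finite union of polyhedra $\{x:A_i(u)x\leqq b_i(u)\}$ with $C^1$ coefficients. Suppose that each polyhedron satisfies the Slater condition and that the level sets of the objective are locally bounded, as they are there. We may truncate the polyhedra by large balls and translate these balls apart. This does not change $Y$ or $V$ near $(0,\bar y)$, and it produces a problem of the present form with locally affine data. Conditions (A1)–(A3) then hold at any efficient value, with (A1) following from polyhedrality.

That theorem requires a unique solution in each polyhedron attaining $\bar y$, and its condition (24) says that no weight is degenerate. Theorem 17 removes the uniqueness assumption and weakens (24) to (M1) and (M2).

Our last example shows that (M2) cannot be checked on pairs of solutions alone.

*Example 18.* Let $C\subset\mathbb R$ consist of three disjoint closed intervals of length $2$. On each, let $\xi\in[-1,1]$ be the coordinate measured from the midpoint. Put $f_0=(\xi,-\xi)$, and let $g_0$ equal $-\xi$, $\xi$, and $-1$ on the three intervals, respectively. For $\bar y=0$, the set $S$ consists of the three midpoints, and (A1)–(A3) hold. The extreme multipliers $(\lambda;\mu)$ at these points are, up to scaling,

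$$\{(1,1;0),\,(1,0;1)\},\qquad\{(1,1;0),\,(0,1;1)\},\qquad\{(1,1;0)\}.$$

So (M1) holds.

If any one interval is deleted, then (M2) holds, and $V$ is semi-differentiable for every perturbation. By Theorem 17(ii), formula (1) fails for some of these perturbations, and so does uniform efficiency.

With all three intervals, (M2) fails because $(1,0)+(0,1)=(1,1)$. Indeed, add $(0,-u)$, $(-u,0)$, and $u^3\sin(1/u)(1,1)$ to $f_0$ on the respective intervals. For small $u>0$, the set $V(u)/u$ has points near $0$ exactly when $\sin(1/u)<0$, so $V$ is not semi-differentiable. In all four problems, $Y(0)$ is the same segment.
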